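# A finite basis theorem for time-warp invariant classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**
Warped-linear models replace the inner product of a linear classifier by a maximum over warping paths. They are convex and were proposed as the time-warp invariant counterpart of linear models. We show that, after a change in where the weights are placed, they generate all convex invariant models. The three main results are (i) the Converse Representation Theorem, (ii) the Finite Basis Theorem, and (iii) the Elasticity Theorem. The first states that every convex invariant function is a pointwise maximum of warped-linear units. The second states that finitely many units approximate any bounded such function uniformly on all time series of bounded amplitude, whatever their length. The third states that $o(n^m)$ linear components on length $n$ force elasticity at most $m$, which is sharp. As consequences, we characterize the problems that one and two discriminant functions can separate. We also formulate training as a convex program and give a perceptron that makes finitely many mistakes on every stream that one discriminant function separates with a margin.

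**Keywords** Time series · Dynamic time warping · Convexity · Invariance · Well-quasi-order

## 1 Introduction

The class of a time series often does not depend on the speed at which it is traversed. Nearest-neighbor classifiers accommodate this through dynamic time warping (dtw), whereas linear models compete poorly [2]. This raises the question of what should replace a linear model when time can be warped.

Jain's answer is to maximize a linear score over warping paths through a weight matrix [12,13,15]. His Representation Theorem [15] shows that the resulting warped-linear functions are max-linear and hence convex. A converse holds for a fixed length if the admissible paths may be constrained [13]. These results do not say whether the construction captures invariance. In fact, the weight matrix ties each weight to a time index. A single function of this kind needs $\Omega(n^2)$ weights just to approximate the largest of $n$ elements (Proposition 1).

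Invariant functions have also been studied directly. Diehl, Ebrahimi-Fard, and Tapia determined the polynomial invariants [7] and introduced tropical invariants such as $\max_{j_1\le\dots\le j_k}\sum_l a_lx_{j_l}$ [8]. Frosini and Landi [9] had used functionals of this form to define invariant norms of smooth univariate functions. They showed that these norms determine every other invariant norm on piecewise monotone functions of compact support.

Uniform approximation theorems for invariant models are typically stated on compact sets [18,22]. The set of all time series of bounded amplitude is not compact, even modulo warping. Such theorems therefore leave open whether one finite model can serve all lengths.

In this article, we keep the warping paths but attach weights only to the points where a path enters and leaves a row. We call the resulting functions *units*. Our main result is the Finite Basis Theorem: **the bounded convex invariant functions are exactly the functions that finite maxima of units approximate uniformly over all lengths.** Thus convexity and invariance alone lead to a dynamic program of constant size. The theorem rests on a converse representation theorem and comes with the following results:

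1. Weight trick: An invariant max-linear function with $o(n^m)$ components on length $n$ is a maximum of units with $m$ rows.
2. Decision boundaries: We give necessary and sufficient conditions for separating two infinite sets with one and with two discriminant functions. No continuous network on top of the units separates more than two discriminant functions do.
3. Training: Softmax regression over all convex invariant functions with a given Lipschitz constant is a convex program of polynomial size. A perceptron converges without any bound on the length of its inputs.

Several ideas come from other areas. The use of Higman's lemma [10] to obtain finite bases up to symmetry goes back to Cohen [5]; see [11] for polynomial ideals and [16] for related questions on cones. The extraction of nearly constant coefficients in Sect. 4.1 is in the spirit of spreading models [4]. Units resemble derivative dtw [17] with the match and insert states of a profile hidden Markov model [19].

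## 2 Preliminaries

This section fixes the notation and states the combinatorial result that we use.

### 2.1 Warping paths

Let $[n]=\{1,\dots,n\}$. A *time series* of length $|x|=n$ is a sequence $x=(x_1,\dots,x_n)$ in $\mathbb R^d$. Its *increments* are $\Delta_jx=x_{j+1}-x_j$. We write $\mathcal T^n$ for the series of length $n$ and $\mathcal T$ for the union of these spaces. With the Euclidean norm on $\mathbb R^d$, put
$$\|x\|_\infty=\max_j\|x_j\|,\qquad \|x\|_1=\sum_j\|x_j\|,\qquad \langle w,x\rangle=\sum_j w_j^{\mathsf T}x_j .$$
The set $\mathcal B_R=\{x\in\mathcal T:\|x\|_\infty\le R\}$ contains series of every length.

A *warping path* in $[m]\times[n]$ leads from $(1,1)$ to $(m,n)$ by horizontal steps $(0,1)$, vertical steps $(1,0)$, and diagonal steps $(1,1)$. The set of these paths is $\mathcal P_{m,n}$. For fixed $m$, it has $O(n^{m-1})$ elements.

### 2.2 Invariance and convexity

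An *expansion* of $x$ is obtained by repeating elements of $x$ in place; compare [7,14]. Equivalently, zeros are inserted into the sequence of increments. The expansion that repeats every element $N$ times is $x^{(N)}$. A function $F:\mathcal T\to\mathbb R$ is called

- *invariant* if it has the same value on a series and on all its expansions,
- *convex* if it is convex on every $\mathcal T^n$,
- *$L$-Lipschitz* if it is so on every $\mathcal T^n$ with respect to $\|\cdot\|_\infty$,
- *bounded* if it is bounded on every $\mathcal B_R$.

An invariant Lipschitz function is bounded, because all zero series have the same value.

A set $\mathcal C\subseteq\mathcal T$ is invariant if its indicator function is, and convex if every $\mathcal C\cap\mathcal T^n$ is. The *warped convex hull* $\operatorname{wconv}(\mathcal U)$ is the smallest convex invariant set containing $\mathcal U$.

The discrete Fréchet distance $\operatorname{dist}(x,y)$ is the minimum of $\|x'-y'\|_\infty$ over all expansions $x'$ of $x$ and $y'$ of $y$ of equal length. Distances to sets are infima.

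### 2.3 Higman's lemma

A *subword* of a word is obtained by deleting letters. Higman's lemma [10] states that every infinite sequence of words over a finite alphabet contains a word that is a subword of a later one.

## 3 Invariant warped-linear functions

This section introduces the model and states the results. The proofs follow in Sect. 4.

### 3.1 Definition of invariant warped-linear functions

Suppose that $p\in\mathcal P_{m,n}$ enters row $i$ in column $a_i$ and leaves it in column $e_i$. The *trace* of $x\in\mathcal T^n$ along $p$ is
$$x_p=(x_{a_1},x_{e_1},\dots,x_{a_m},x_{e_m})\in\mathcal T^{2m}.$$
For $m=n$, the trace along the diagonal path is $x^{(2)}$.

**Definition 1** A *unit* of elasticity $m$ with weights $w\in\mathcal T^{2m}$ and bias $b\in\mathbb R$ is the function
$$h(x)=b+\max\{\langle w,x_p\rangle: p\in\mathcal P_{m,|x|}\}.$$
An *invariant warped-linear (IWL) function* is a maximum of finitely many units.

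For $d=1$, the weights $(0,1,0,0)$ give the largest element, $(0,-1,1,0)$ the largest upward jump, and $(0,0,1,-1,0,0)$ the maximum drawdown. The iterated maxima of [8,9] are the units with weights on the exit points only.

Let $v_0,u_1,v_1,\dots,v_{m-1},u_m$ be the tail sums $\sum_{r\ge l}w_r$ for $l=1,\dots,2m$. These *step weights* determine $w$. Summation by parts gives
$$\langle w,x_p\rangle=v_0^{\mathsf T}x_1+\sum_{i\le m}u_i^{\mathsf T}(x_{e_i}-x_{a_i})+\sum_{i<m}v_i^{\mathsf T}(x_{a_{i+1}}-x_{e_i}).\tag{1}$$
Hence $h(x)=s_{mn}$, where $s_{11}=b+v_0^{\mathsf T}x_1$ and
$$s_{ij}=\max\{s_{i,j-1}+u_i^{\mathsf T}\Delta_{j-1}x,\ \ s_{i-1,j-1}+v_{i-1}^{\mathsf T}\Delta_{j-1}x,\ \ s_{i-1,j}\}.\tag{2}$$
Terms outside the grid are omitted. Evaluation takes one pass over $x$ and $O(dmn)$ operations.

**Lemma 1** *Every unit is convex, invariant, and $\|w\|_1$-Lipschitz.*

The model in [15] is instead $W\otimes z=\max_p\sum_{(i,j)\in p}w_{ij}z_j$, applied to the augmented series $z=(1,x)$. The next result explains why we depart from it.

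**Proposition 1** *If $W$ has $m$ rows and $|W\otimes(1,x)-\max_jx_j|\le 1/8$ on $[-1,1]^n$, then $m\ge(n-2)/3$.*

### 3.2 A converse representation theorem

A unit $h$ *supports* $F$ at $x$ if it has elasticity $|x|$ and satisfies
$$h\le F\ \text{ on }\mathcal T,\qquad b+\langle w,x^{(2)}\rangle=F(x).$$
In particular, $h(x)=F(x)$.

**Theorem 1** (Converse Representation Theorem) *A function $F:\mathcal T\to\mathbb R$ is convex and invariant if and only if it is the pointwise maximum of a family of units. In this case, $F$ has a supporting unit at every $x\in\mathcal T$.*

Units therefore play the role that affine functions play in ordinary convex analysis.

### 3.3 A finite basis theorem

**Theorem 2** (Finite Basis Theorem) *For $F:\mathcal T\to\mathbb R$, the following statements are equivalent:*

1. *$F$ is convex, invariant, and bounded.*
2. *For all $R,\varepsilon>0$, there is an IWL function $f$ with $|F-f|\le\varepsilon$ on $\mathcal B_R$.*

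*Moreover, $f$ can be chosen such that $f\le F$ on $\mathcal T$.*

The function $f$ does not depend on the length of its input. However $F$ is defined, it can thus be evaluated on $\mathcal B_R$ to any fixed accuracy in linear time with a constant number of real registers. Two remarks delimit the result.

First, the size of $f$ cannot be bounded in terms of $R$, $\varepsilon$, and a Lipschitz constant. The 1-Lipschitz function
$$F_k(x)=\frac1{2k}\max_{j_1\le\dots\le j_{2k}}\sum_l(-1)^lx_{j_l}$$
has value $\min(r/k,1)$ on the zigzag $(-1,1,\dots,-1,1)$ of length $2r$. For all $r\ge m$, these zigzags have the same traces of length $2m$, namely all sign sequences from $-1$ to $1$. Units of elasticity $m\le k$ therefore incur an error of at least $(1-m/k)/2$.

Second, invariance under shifts alone admits no such theorem. On finitely supported sequences, consider $\sup_{k\in S}\max_j(x_j+x_{j+k})$ for non-empty sets $S$ of positive integers. These functions are convex, bounded, and shift invariant. Any two differ by 1 on some sequence with two unit spikes. There are uncountably many of them, so no countable family of models approximates them all.

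### 3.4 The weight trick

Suppose that $F$ is a maximum of finitely many affine functions on every $\mathcal T^n$. Its *components* on $\mathcal T^n$ are the affine functions that agree with $F$ on a non-empty open set. Their maximum is $F$. Let $M(n)$ be their number.

An IWL function of elasticity $m$ encodes $M(n)=O(n^{m-1})$ components by shared weights. This is the weight trick of [15]. For invariant functions, the implication can be reversed.

**Theorem 3** (Elasticity Theorem) *Let $F$ be invariant and a maximum of finitely many affine functions on every $\mathcal T^n$. Suppose that $\liminf_{n}M(n)/n^m=0$ for an integer $m\ge1$. Then $F$ is a pointwise maximum of units of elasticity $m$. If the coefficients of all components, apart from their biases, lie in one finite set, then finitely many units suffice.*

An IWL function satisfies the last hypothesis. If $m$ is the least elasticity with which it can be written, it follows that $M(n)=\Theta(n^{m-1})$. The exponent in the theorem is therefore sharp.

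Both hypotheses hold, for some $m$, if the components have integer coefficients of uniformly bounded absolute sum. Thus every invariant tropical polynomial of bounded degree is exactly an IWL function. This is a tropical counterpart of the classification in [7].

The last hypothesis cannot be dropped. The maximum of $\max_j|\Delta_jx|$ and the functions $2^{1-k}(x_n-x_1)-4^{-k}$, $k\ge1$, has $O(n)$ components. Each of these infinitely many biases occurs in a component on sufficiently slow ramps.

### 3.5 Decision boundaries

Finite sets are separable by a max-linear function exactly when the convex hull of the negative set misses the positive set [1]. Theorem 2 gives an invariant version for infinite sets.

**Corollary 1** *Let $\mathcal U\subseteq\mathcal T$ and $\mathcal V\subseteq\mathcal B_R$ be non-empty. There is an IWL function with $f\le0$ on $\mathcal U$ and $f\ge1$ on $\mathcal V$ if and only if*
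$$\operatorname{margin}(\mathcal U,\mathcal V):=\inf_{x\in\mathcal V}\operatorname{dist}(x,\operatorname{wconv}(\mathcal U))>0 .$$

### 3.6 The label dependency problem

The margin is not symmetric in the two classes. Jain [15] removes this dependence by using two discriminant functions, and suggests min-warped-linear and deep models as further steps. To describe what these achieve with units, put $\rho(x,y)=\operatorname{dist}(x,\operatorname{wconv}(\{y\}))$.

**Theorem 4** *For non-empty $\mathcal U,\mathcal V\subseteq\mathcal B_R$, the following statements are equivalent:*

1. *There are IWL functions $f_1,f_2$ with $f_1-f_2\ge1$ on $\mathcal U$ and $f_1-f_2\le-1$ on $\mathcal V$.*
2. *There are units $h_1,\dots,h_K$ and a continuous $\Psi:\mathbb R^K\to\mathbb R$ such that $\Psi(h_1,\dots,h_K)$ is at least $1$ on $\mathcal U$ and at most $-1$ on $\mathcal V$.*
3. *No infinite sequence $x^1,x^2,\dots$ alternates between $\mathcal U$ and $\mathcal V$ and satisfies $\sum_t\rho(x^t,x^{t+1})<\infty$.*

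*Finite sets satisfy these conditions unless a member of $\mathcal U$ and a member of $\mathcal V$ have a common expansion.*

The third condition is a metric analogue of the zigzag criterion for separating formal languages [6].

### 3.7 Training

The cost function of warped softmax regression is non-convex [15]. It becomes convex if every training example receives its own units, as in convex and difference-of-convex regression [3,21].

Let $x^1,\dots,x^N$ have length at most $n$ and labels $y_i\in[c]$. For $i\in[N]$ and $k\in[c]$, introduce a number $\theta_{ik}$ and a unit $h_{ik}$ of elasticity $|x^i|$ with parameters $w_{ik},b_{ik}$. Consider
$$\begin{aligned}\text{minimize}\quad&\sum_i\Big(\log\sum_k\exp\theta_{ik}-\theta_{iy_i}\Big)\\ \text{subject to}\quad&b_{ik}+\langle w_{ik},(x^i)^{(2)}\rangle=\theta_{ik},\quad h_{ik}(x^j)\le\theta_{jk},\quad\|w_{ik}\|_1\le L\quad\text{for all }i,j,k.\end{aligned}\tag{3}$$

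**Theorem 5** *Problem (3) is equivalent to minimizing the softmax loss over all $c$-tuples of convex, invariant, $L$-Lipschitz discriminant functions. It can be written as a convex program with $O(cN^2n^2)$ linear and norm constraints. Each feasible point is realized by the IWL functions $f_k=\max_ih_{ik}$.*

For a single discriminant function, Algorithm 1 in the Appendix is an online alternative. It adds a unit after a false negative and corrects a unit along an optimal warping path after a false positive.

**Theorem 6** *Let $\mathcal U,\mathcal V\subseteq\mathcal B_1$ satisfy $\operatorname{margin}(\mathcal U,\mathcal V)\ge\gamma>0$. On every infinite stream of negative examples from $\mathcal U$ and positive examples from $\mathcal V$, Algorithm 1 makes finitely many mistakes. A unit created from an example $z$ is corrected at most $32|z|/\gamma^2$ times.*

The elastic perceptron theorem in [12] concerns a finite training set and a weight matrix of given size. In Theorem 6, neither the lengths nor the size of the model are bounded in advance.

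## 4 Theoretical results

This section proves the statements of Sect. 3.

### 4.1 The converse representation theorem

Every affine function on $\mathcal T^n$ can be written uniquely as
$$g(x)=b+v_0^{\mathsf T}x_1+\sum_{j<n}c_j^{\mathsf T}\Delta_jx .$$
We call $(b,v_0)$ its *head* and $c_1\cdots c_{n-1}$ its *word*. By (1), a unit restricted to $\mathcal T^n$ is the maximum of the affine functions with head $(b,v_0)$ whose words have length $n-1$ and the form
$$u_1^{k_1}v_1^{\epsilon_1}u_2^{k_2}\cdots v_{m-1}^{\epsilon_{m-1}}u_m^{k_m},\qquad k_i\ge0,\quad\epsilon_i\in\{0,1\}.\tag{4}$$
The exponents denote repetition. Here $k_i$ counts the horizontal steps in row $i$, and $\epsilon_i=1$ if the path leaves row $i$ diagonally.

*Proof of Lemma 1* Every path contributes an affine, $\|w\|_1$-Lipschitz function. This gives convexity and the Lipschitz bound.

The form (4) is preserved when a letter is deleted. It is also preserved when a suitable letter is inserted at a prescribed place, namely $u_i$ for a row $i$ that the path visits in that column. Hence inserting a zero increment does not change the set of scores. □

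**Lemma 2** *Let $F$ be invariant and let $g\le F$ be affine on $\mathcal T^n$. If $g'$ has the same head as $g$ and its word is a subword of that of $g$, then $g'\le F$ on its domain.*

*Proof* Given $y$, form the expansion $y'$ with zero increments at the deleted positions. Then $g'(y)=g(y')\le F(y')=F(y)$. □

*Proof of Theorem 1* A pointwise maximum of units is convex and invariant by Lemma 1. Conversely, let $F$ be convex and invariant, and fix $x\in\mathcal T^n$.

For $N\ge1$, convexity gives an affine $g\le F$ on $\mathcal T^{n(N+1)}$ with $g(x^{(N+1)})=F(x)$. Its word consists of $n$ *blocks* of $N$ letters, which belong to the inserted zero increments, separated by single letters $v_1,\dots,v_{n-1}$. Thus
$$b+v_0^{\mathsf T}x_1+\sum_{i<n}v_i^{\mathsf T}\Delta_ix=F(x).\tag{5}$$

The head and the letters of $g$ are bounded independently of $N$. To see this, add a vector $\xi$ of norm one to all elements of $x^{(N+1)}$ after position $j$, and call the result $y$. Then
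$$c_j^{\mathsf T}\xi=g(y)-F(x)\le F(y)-F(x).$$
The series $y$ has at most $n+1$ constant runs. By invariance, $F(y)$ is a value of $F$ on the compact set $\mathcal T^{n+1}\cap\mathcal B_{\|x\|_\infty+1}$, where $F$ is continuous. This bounds $c_j$. Adding $\xi$ to all elements bounds $v_0$, and (5) then bounds $b$.

Let $t\ge2$. By the pigeonhole principle, we can take $N$ so large that each block $i$ contains $t$ *selected* letters within distance $1/t$ of one of its letters $u_i$. For every $t$, this yields parameters $(b,v_0,u_1,v_1,\dots,u_n)$ in a fixed bounded set. Pass to a convergent subsequence as $t\to\infty$, and let $h$ be the unit with the limiting bias and step weights.

Equation (5) survives the limit, so the diagonal path has score $F(x)$. Now fix a word of the form (4) for $h$. Once $t\ge\max_ik_i$, keep $k_i$ selected letters of block $i$, and keep the separating letter $v_i$ if $\epsilon_i=1$. The resulting subwords converge letter by letter to the given word. By Lemma 2, the corresponding affine functions lie below $F$, and so does their limit. Hence $h\le F$ on $\mathcal T$. □

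**Lemma 3** *If a unit with weights $w$ supports $F$ at $x$, then*
$$\|w\|_1\le\sup\{F(x^{(2)}+y)-F(x):y\in\mathcal T^{2|x|},\ \|y\|_\infty\le1\}.$$
*In particular, $\|w\|_1\le L$ if $F$ is invariant and $L$-Lipschitz.*

*Proof* A series of length $2|x|$ is its own trace along the path with $a_i=2i-1$ and $e_i=2i$. Therefore $F(x^{(2)}+y)\ge F(x)+\langle w,y\rangle$. Maximize over $y$. □

*Proof of Proposition 1* We may assume $n\ge3$. For $1<j<n$, choose a path that is optimal for the series with $x_j=1/2$ and zeros elsewhere. Write its score as $\beta+\sum_l\omega_lx_l$. Evaluating at $x_j=0,\frac12,1$ gives
$$\beta\le\tfrac18,\qquad\beta+\tfrac12\omega_j\ge\tfrac38,\qquad\beta+\omega_j\le\tfrac98 .$$
Hence $\omega_j\ge1/2$ and $\beta\ge-3/8$.

Let $a$ be the topmost row from which one of these paths leaves the bias column. In the rows $i\ge a$, the columns of $x_2,\dots,x_{n-1}$ have total absolute weight at least $(n-2)/2$.

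For $i\ge a$, consider the path that leaves the bias column from row $a$, descends to row $i$ in the column of $x_1$, and stays there until the last column. Set $x_1=x_n=0$ and let the other elements be the signs of the weights in row $i$. The score is at most $9/8$, so this row contributes absolute weight at most $9/8+3/8=3/2$. Thus $3m/2\ge(n-2)/2$. □

### 4.2 The finite basis theorem

Write $x\preceq_\delta y$ if $\|y_p-x^{(2)}\|_\infty\le\delta$ for some $p\in\mathcal P_{|x|,|y|}$. The next lemma takes the place of compactness.

**Lemma 4** *Let $\delta>0$.*

1. *Every infinite sequence $x^1,x^2,\dots$ in $\mathcal B_R$ has indices $s<t$ with $x^s\preceq_\delta x^t$.*
2. *If $x\preceq_\delta y$, then $F(y)\ge F(x)-L\delta$ for every convex, invariant, $L$-Lipschitz $F$.*

*Proof* (1) Partition the ball of radius $R$ in $\mathbb R^d$ into finitely many cells of diameter at most $\delta$. Pass to a subsequence in which all first elements share a cell and all last elements share a cell. Encode a series $x$ by the word whose $j$th letter is the pair of cells containing $x_j$ and $x_{j+1}$.

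By Higman's lemma, the word of some $x=x^s$ is a subword of that of a later $y=x^t$. Put $m=|x|$, and let $j_1<\dots<j_{m-1}$ be the positions of this subword. Define
$$a_1=1,\qquad e_i=j_i,\quad a_{i+1}=j_i+1\quad(i<m),\qquad e_m=|y|.$$
These are the entry and exit columns of a warping path. Both $y_{a_i}$ and $y_{e_i}$ lie in the cell of $x_i$, so $x\preceq_\delta y$.

(2) Let $h$ support $F$ at $x$. Its weights satisfy $\|w\|_1\le L$ by Lemma 3. Hence
$$F(y)\ge b+\langle w,y_p\rangle=F(x)+\langle w,y_p-x^{(2)}\rangle\ge F(x)-L\delta .\qquad\square$$

*Proof of Theorem 2* The second statement implies the first by Lemma 1. For the converse, choose $L>0$ with $|F|\le L/2$ on $\mathcal B_{R+1}$. For each $x\in\mathcal B_R$, let $h_x$ support $F$ at $x$. By Lemma 3, all these units are $L$-Lipschitz.

Suppose that no maximum of finitely many $h_x$ is within $\varepsilon$ of $F$ on $\mathcal B_R$. Then we can choose $x^1,x^2,\dots\in\mathcal B_R$ successively such that
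$$h_{x^s}(x^t)<F(x^t)-\varepsilon\qquad\text{for all }s<t.\tag{6}$$
Pass to a subsequence on which the values of $F$ differ by at most $\varepsilon/2$. Lemma 4(1) gives $s<t$ with $x^s\preceq_\delta x^t$ for $\delta=\varepsilon/(2L)$. Lemma 4(2), applied to $h_{x^s}$, yields
$$h_{x^s}(x^t)\ge F(x^s)-\varepsilon/2\ge F(x^t)-\varepsilon .$$
This contradicts (6). □

### 4.3 The elasticity theorem

A *break* in a word is a pair of adjacent positions that carry different letters. We show that a component with $m$ disjoint breaks forces at least of order $n^m$ components. Its breaks can be moved to that many places, and a component that covers too many of these placements triggers the following lemma.

**Lemma 5** *Let $F$ be invariant and a maximum of $M(n)$ affine functions on each $\mathcal T^n$. Suppose that there are a head $(b,v_0)$ and vectors $u\ne u'$ with*
$$F(x)\ge b+v_0^{\mathsf T}x_1+\sum_j\max\{u^{\mathsf T}\Delta_jx,\ u'^{\mathsf T}\Delta_jx\}\qquad\text{for all }x\in\mathcal T.\tag{7}$$
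*Then there is a $\kappa>0$ such that $M(k+1)\ge e^{\kappa k}$ for all $k\ge1$.*

*Proof* Choose $\xi$ with $(u-u')^{\mathsf T}\xi=2$. For $\sigma\in\mathbb R^k$, let $x(\sigma)$ start at zero and have increments $\sigma_j\xi$. The function
$$G(\sigma)=F(x(\sigma))-b-\tfrac12(u+u')^{\mathsf T}\xi\sum_j\sigma_j$$
is a maximum of $M(k+1)$ affine functions, and (7) gives $G(\sigma)\ge\|\sigma\|_1$.

Put $T=G(0)+1$. Let $B$ be the largest value of $G$ on the vectors with a single non-zero entry $\pm(T+1)$. By invariance, neither $T$ nor $B$ depends on $k$. By convexity, $G\le B$ on the $\ell_1$-ball of radius $T+1$.

For $s\in\{-1,1\}^k$, let $\lambda$ be the gradient of one of the affine functions that attain the maximum at $\sigma=Ts/k$. Changing one coordinate of $\sigma$ by $\pm1$ shows that $|\lambda_j|\le B$. Moreover,
$$\lambda^{\mathsf T}\sigma\ge G(\sigma)-G(0)\ge1,$$
so $\lambda^{\mathsf T}s\ge k/T$. By Hoeffding's inequality, a fixed $\lambda\in[-B,B]^k$ satisfies this for at most a fraction $\exp(-k/(2B^2T^2))$ of all sign vectors. The claim follows with $\kappa=1/(2B^2T^2)$. □

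**Lemma 6** *Under the hypotheses of Theorem 3, the word of a component never has $m$ pairwise disjoint breaks.*

*Proof* Suppose that a component $g$ on $\mathcal T^n$, with head $(b,v_0)$, has $m$ such breaks.

Let $N\ge n$, and choose any $n-1$ positions in $[N-1]$. Some component on $\mathcal T^N$ has the head of $g$ and carries the word of $g$ on these positions. Indeed, restrict all components on $\mathcal T^N$ to these positions. By invariance, the maximum of the restrictions is $F$ on $\mathcal T^n$. This maximum equals $g$ on an open set, which cannot be covered by finitely many proper affine subspaces. Hence one restriction is $g$.

Now take integers $n\le t_1<\dots<t_m\le N-n$ with gaps at least $n$. There are $(1+o(1))N^m/m!$ such tuples. Because the breaks are disjoint, we can choose the $n-1$ positions so that the $l$th break lands on $(t_l,t_l+1)$ for every $l$. Assign to each tuple a component obtained in this way.

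Since $\liminf M(N)/N^m=0$, for every $k$ some component is assigned to more than $k^m$ tuples. In its word, the letter pair of one of the $m$ breaks occurs at more than $k$ places. Consequently, one fixed pair $uu'$ with $u\ne u'$ occurs arbitrarily often in words of components with head $(b,v_0)$.

Occurrences of $uu'$ cannot overlap. Every word over $\{u,u'\}$ is therefore a subword of the word of such a component. Lemma 2 gives (7), and Lemma 5 contradicts the hypothesis on $M$. □

*Proof of Theorem 3* By Lemma 6, the word of a component has at most $2m-2$ breaks and hence at most $2m-1$ constant runs.

Fix $x\in\mathcal T^n$ and repeat the proof of Theorem 1 with the following choices. Take $N=2mt$, and let $g$ be a component that attains $F$ at $x^{(N+1)}$. Each block $i$ then contains $t$ consecutive equal letters $u_i$, which we select.

Call $i\in[n-1]$ *essential* if $u_i,v_i,u_{i+1}$ are not all equal. For such an $i$, the stretch from the last selected letter of block $i$ to the first selected letter of block $i+1$ contains a break. These stretches are disjoint because $t\ge2$. Thus at most $m-1$ indices are essential. The same holds for the limiting unit, which supports $F$ at $x$.

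If $u_i=v_i=u_{i+1}$, merging rows $i$ and $i+1$ leaves the set of words (4) unchanged. The supporting unit therefore reduces to at most $m$ rows. Splitting rows in the same way gives exactly $m$. This proves the first assertion.

For the second, note that the coefficient of an interior element $x_j$ in a component is $c_{j-1}-c_j$. Hence at most $2m$ elements have non-zero coefficients. The vector $v_0$ and all letters are sums of these coefficients, so they lie in a finite set. The units just constructed thus have finitely many different weight sequences. For each of them, take the supremum of the biases that occur, which is at most $F(0)$. The resulting finitely many units lie below $F$ and have maximum $F$. □

### 4.4 Separability

**Lemma 7** *If $\mathcal C$ is non-empty, convex, and invariant, then $D(x)=\operatorname{dist}(x,\mathcal C)$ is convex, invariant, and 1-Lipschitz.*

*Proof* Let $D_N(x)$ be the distance in $\|\cdot\|_\infty$ from $x^{(N)}$ to $\mathcal C\cap\mathcal T^{N|x|}$. For large $N$, this function is finite, convex, and 1-Lipschitz. Clearly $D_N\ge D$.

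Suppose that $x'$ and $y'$ are expansions of $x$ and of some $y\in\mathcal C$ of equal length. For all large $N$, we can repeat the same positions in both so that $x'$ becomes $x^{(N)}$. This preserves their distance and keeps $y'$ in $\mathcal C$. Hence $D_N\to D$ pointwise, and $D$ is convex and 1-Lipschitz.

If $z$ is an expansion of $x$, then $x^{(N)}$ is an expansion of $z$ for large $N$. Thus $D(x)\le D(z)\le D_N(x)$, which gives invariance. □

*Proof of Corollary 1* Suppose that $f$ exists and is $L$-Lipschitz with $L>0$. The set $\{f\le0\}$ is convex and invariant, so it contains $\operatorname{wconv}(\mathcal U)$. The margin is therefore at least $1/L$.

Conversely, let the margin be $\gamma>0$. Apply Theorem 2 to the distance from $\operatorname{wconv}(\mathcal U)$ with $\varepsilon=\gamma/2$, and multiply the resulting function by $2/\gamma$. □

*Proof of Theorem 4* The implication (1) ⇒ (2) is immediate.

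(2) ⇒ (3). For a unit $h$, the set $\{h\le h(y)\}$ contains $\operatorname{wconv}(\{y\})$. Hence $h(x)\le h(y)+\|w\|_1\rho(x,y)$. Along a sequence in $\mathcal B_R$ with summable $\rho(x^t,x^{t+1})$, the numbers
$$h(x^t)+\|w\|_1\sum_{s<t}\rho(x^s,x^{s+1})$$
are non-decreasing and bounded. Thus every $h(x^t)$ converges, and so does $\Psi(h_1(x^t),\dots,h_K(x^t))$. The sequence cannot alternate between $\mathcal U$ and $\mathcal V$.

(3) ⇒ (1). Let $\mathcal H$ be the set of units with zero bias and $\|w\|_1\le1$. They map $\mathcal B_R$ into $[-R,R]$. Take a unit that supports $\rho(\cdot,y)$ at $x$ and drop its bias. By Lemmas 3 and 7, this shows that
$$\rho(x,y)\le\sup\{h(x)-h(y):h\in\mathcal H\text{ of elasticity }|x|\}.\tag{8}$$
Enumerate the units in $\mathcal H$ with rational weights as $h_1,h_2,\dots$, and put $\phi_K=(h_1+R,\dots,h_K+R)$. We distinguish two cases.

*Case 1: For some $K$, the sets $\phi_K(\mathcal U)$ and $\phi_K(\mathcal V)$ have Euclidean distance $\eta>0$.* Write $\phi=\phi_K$ and define
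$$F_{\mathcal U}(x)=\sup_{y\in\mathcal U}\big(2\phi(y)^{\mathsf T}\phi(x)-\|\phi(y)\|^2\big)=\|\phi(x)\|^2-\inf_{y\in\mathcal U}\|\phi(x)-\phi(y)\|^2 .$$
Since $\phi(y)\in[0,2R]^K$, the first expression shows that $F_{\mathcal U}$ is convex, invariant, and bounded. Define $F_{\mathcal V}$ likewise. The second expression shows that $F_{\mathcal U}-F_{\mathcal V}$ is at least $\eta^2$ on $\mathcal U$ and at most $-\eta^2$ on $\mathcal V$. Approximating both functions within $\eta^2/4$ by Theorem 2 and rescaling gives (1).

*Case 2: The distance is zero for every $K$.* We show that (3) fails. Choose $y^K\in\mathcal U$ and $z^K\in\mathcal V$ whose images under $\phi_K$ are within $1/K$. Pass to a diagonal subsequence along which every $h_i$ converges, and interleave the two sequences. This gives an alternating sequence $x^t$ on which every $h_i$ converges.

On $\mathcal B_R$, two units in $\mathcal H$ of equal elasticity differ by at most $R\|w-w'\|_1$. Hence $h(x^t)$ has a limit $\lambda(h)$ for every $h\in\mathcal H$, and the convergence is uniform for each fixed elasticity. Put
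$$\eta_s=\sup_{h\in\mathcal H}\big(h(x^s)-\lambda(h)\big)\ge0 .$$

We claim that $\eta_s\to0$. Otherwise there is a $\delta>0$ such that infinitely many $s$ have a unit $h^s\in\mathcal H$ with $h^s(x^s)>h^s(x^t)+\delta$ for all large $t$. We can then choose a subsequence in which this inequality holds for all $s<t$. This contradicts Lemma 4.

By (8) and uniform convergence, $\limsup_t\rho(x^s,x^t)\le\eta_s$. We can therefore choose indices $s_1<s_2<\cdots$ of alternating parity with $\eta_{s_k}<2^{-k}$ and $\rho(x^{s_k},x^{s_{k+1}})\le2^{-k}$. This violates (3).

It remains to treat finite sets. By (2), it suffices to distinguish by a unit any two series $x,y$ without a common expansion. Put $E(x)=\|x_1\|^2+\sum_j\|\Delta_jx\|^2$, and assume $E(y)\le E(x)$. Let $h$ have zero bias and step weights $v_0=x_1$, $v_i=\Delta_ix$, and $u_i=0$.

The diagonal steps of an optimal path for $y$ match some increments of $x$ with increments of $y$. The number $E(x)+E(y)-2h(y)$ is the sum of $\|x_1-y_1\|^2$, the squared differences of matched increments, and the squared norms of all unmatched increments. It can vanish only if $x$ and $y$ have a common expansion. Therefore $h(y)<E(x)\le h(x)$. □

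### 4.5 Properties of the training methods

*Proof of Theorem 5* Given discriminant functions $F_k$, put $\theta_{ik}=F_k(x^i)$ and let $h_{ik}$ support $F_k$ at $x^i$. This point is feasible by Theorem 1 and Lemma 3.

Conversely, for a feasible point, $f_k=\max_ih_{ik}$ is convex, invariant, and $L$-Lipschitz. The first two constraints give $f_k(x^j)=\theta_{jk}$.

Finally, by (2), the constraint $h_{ik}(x^j)\le\theta_{jk}$ holds exactly when there are auxiliary numbers that satisfy the initial condition and the recursion with "≥" in place of "=", the last of them being at most $\theta_{jk}$. These are $O(n^2)$ linear inequalities for each triple $(i,j,k)$. □

*Proof of Theorem 6* Suppose that infinitely many units are created, from examples $z^1,z^2,\dots$. By Lemma 4, there are $s<t$ with $z^s\preceq_{\gamma/4}z^t$. The weights always satisfy $\|w\|_1\le1$. Whatever their current values, the unit of $z^s$ has value at least $\gamma/2-\gamma/4>0$ at $z^t$. Thus $z^t$ was not a false negative, a contradiction.

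To bound the corrections, we follow the classical perceptron argument [20]. Fix a stored example $z$. Let $w^*$ be the weights of a unit that supports the distance from $\operatorname{wconv}(\mathcal U)$ at $z$. Then $\|w^*\|_1\le1$.

Consider a correction with $\xi=x_p-z^{(2)}$. The distance is zero at $x$ and at least $\gamma$ at $z$, so $\langle w^*,\xi\rangle\le-\gamma$. The corrected unit was positive at $x$, so $\langle w,\xi\rangle>-\gamma/2$. In the Euclidean norm, $\|\xi\|_2^2\le8|z|$.

Projection does not increase the distance to $w^*$. With step size $\eta=\gamma/(16|z|)$, the quantity $\|w-w^*\|_2^2$ therefore decreases by at least
$$\eta\gamma-8|z|\eta^2=\frac{\gamma^2}{32|z|}.$$
Its initial value is at most 1. This proves the bound, and hence the total number of mistakes is finite. □

## 5 Conclusion

Convexity and time-warp invariance together force a function to be a maximum of linear scores over warping paths. If the function is bounded, finitely many units describe it to any accuracy on all series of bounded amplitude. If it has polynomially many components, their growth rate determines the elasticity. These results yield exact separability criteria and training methods with global guarantees.

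The results concern exact invariance and the units of Definition 1. They do not decide which max-linear functions of a fixed length the matrix model of [15] represents, and we have not evaluated units empirically. For future work, we suggest bounding the size of a basis for natural families of classes, extending the perceptron to several discriminant functions, and comparing units with the matrix model on benchmark data.

## A Algorithms

**Algorithm 1** Invariant warped perceptron with margin parameter $\gamma$

The algorithm maintains an initially empty list of pairs $(z,w)$ with $w\in\mathcal T^{2|z|}$. Each pair defines the unit
$$h_z(x)=\frac\gamma2+\max_{p\in\mathcal P_{|z|,|x|}}\langle w,\ x_p-z^{(2)}\rangle .$$
For each example $x$:

1. Predict positive if $h_z(x)>0$ for some stored pair, and negative otherwise.
2. After a false negative, store the pair $(x,0)$.
3. After a false positive, choose a pair with $h_z(x)>0$ and an optimal path $p$. Set
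$$w\leftarrow\Pi\Big(w-\frac{\gamma}{16|z|}\big(x_p-z^{(2)}\big)\Big),$$
where $\Pi$ is the Euclidean projection onto $\{w:\|w\|_1\le1\}$.
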